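# How Many Kernels Does an Aggregated MMD Test Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The two-sample test MMDAgg of Schrab et al. (2023) adapts to unknown Sobolev smoothness by aggregating about $\ln n$ kernels. Its guarantee loses a factor $\ln\ln n$ in sample size. We determine how far this price can be lowered by any choice of $K$ kernels. For $K\le\ln n$, the smallest price is of order
$$\sqrt{\frac{\ln n\,\ln(1+K)}{K}},$$
and further kernels do not improve the order. When $K\to\infty$ and $K=o(\ln n)$, we also find the exact leading constant. The lower bound holds for arbitrary kernels, weights and thresholds chosen from the pooled sample, under permutation or wild bootstrap calibration. MMDAgg with mixtures of Gaussian kernels attains the optimal order. In particular, order $\ln n$ kernels are necessary and sufficient for the best price available to any test, $\sqrt{\ln\ln n}$. The proof shows that $K$ thresholded quadratic statistics, however irregular, are no more informative about the unknown scale than $K$ linear measurements of a Gaussian vector.

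## 1 Introduction

We study kernel tests of whether two samples of size $n$ in $\mathbb R^d$ have the same distribution. A test based on the Maximum Mean Discrepancy (MMD; Gretton et al., 2012) compares a quadratic statistic with a threshold obtained by resampling. If the difference of the densities has Sobolev smoothness $s$, a bandwidth tuned to $s$ detects $L^2$ differences of order $n^{-2s/(4s+d)}$, which is optimal (Li and Yuan, 2024; Schrab et al., 2023).

Since $s$ is unknown, Schrab et al. (2023) introduced MMDAgg. It runs $K$ tests at corrected levels and rejects when one of them does. With about $\ln n$ bandwidths, they obtain the rate above with $n$ replaced by $n/\ln\ln n$. We call the factor dividing $n$ the *price of adaptation*.

The running time of MMDAgg is linear in $K$, and in their experiments ten bandwidths do as well as a thousand. Their theory leaves open what a given number of kernels can achieve. A single kernel can respond to many scales at once, and it can be learnt from the pooled sample without affecting validity (Biggs et al., 2023). One might therefore hope that a few well-chosen kernels suffice.

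**Our contributions.** We find the optimal price for every $K$.

- We prove a lower bound for all tests which reject when one of $K$ MMD statistics exceeds its threshold. The kernels may be any symmetric functions and may depend on the pooled sample.
- We construct $K$ characteristic kernels with which MMDAgg matches this bound in order. With $K\asymp\ln n$, its price falls to $\sqrt{\ln\ln n}$. The original price $\ln\ln n$ is attainable with order $\ln n/\ln\ln n$ kernels, and with no fewer.
- For $1\ll K\ll\ln n$ we obtain the exact constant. When both error probabilities are $0.05$, MMDAgg with our kernels comes within $3\%$ of it asymptotically.

**Related works.** The price $\sqrt{\ln\ln n}$ for unrestricted tests goes back to Spokoiny (1996) and Ingster (2000), and we do not claim it as a new phenomenon. To our knowledge, the dependence on $K$ has not been determined before. Section 4 gives further comparisons and the origins of our tools.

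**Outline.** Section 2 defines the problem and recalls MMDAgg. Section 3 states the results. Section 4 discusses related work and Section 5 concludes. All proofs are in the Appendix.

## 2 Background

**Two-sample problem.** We observe independent i.i.d. samples $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$, with densities $p$ and $q$ on $\mathbb R^d$, and test $p=q$.

### 2.1 Hypothesis testing

A test $\Delta\in\{0,1\}$, possibly randomised, has level $\alpha$ if $\mathbb P(\Delta=1)\le\alpha$ whenever $p=q$. With $\widehat\psi(\xi)=\int\psi(x)e^{-ix^\top\xi}dx$, the Sobolev ball is
$$\mathcal S^s_d(R)=\Big\{\psi\in L^1\cap L^2:\ (2\pi)^{-d}\int|\xi|^{2s}|\widehat\psi(\xi)|^2d\xi\le R^2\Big\}.$$
Let $\mathcal F_s$ be the set of pairs $(p,q)$ bounded by $M$ with $p-q\in\mathcal S^s_d(R)$. The uniform separation rate $\rho_s(\Delta)$ is the infimum of those $\rho$ for which $\Delta$ has power at least $1-\beta$ against every $(p,q)\in\mathcal F_s$ with $\|p-q\|_2>\rho$.

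For an interval $I=[s_0,s_1]$, the price of adaptation is
$$\Xi(\Delta)=\sup_{s\in I}\ n\,R^{-d/(2s)}\rho_s(\Delta)^{2+d/(2s)}.$$
Equivalently, $\Xi(\Delta)$ is the smallest $z$ such that, for all $s\in I$,
$$\rho_s(\Delta)\le r_s(z):=R^{d/(4s+d)}(z/n)^{2s/(4s+d)}.$$
The frequency $T_s(z)=(nR^2/z)^{2/(4s+d)}$ satisfies
$$r_s(z)=R\,T_s(z)^{-s},\qquad n\,r_s(z)^2=z\,T_s(z)^{d/2}.\tag{1}$$

### 2.2 Maximum Mean Discrepancy and MMDAgg

For a symmetric function $\kappa$, put
$$h_{ij}=\kappa(X_i,X_j)+\kappa(Y_i,Y_j)-\kappa(X_i,Y_j)-\kappa(X_j,Y_i),\qquad \widehat M(\kappa)=\frac1{n(n-1)}\sum_{i\ne j}h_{ij}.$$
The wild bootstrap multiplies $h_{ij}$ by $\epsilon_i\epsilon_j$ for uniform signs $\epsilon_i$. This amounts to swapping $X_i$ and $Y_i$ at random. Permutation calibration uses the usual two-sample $U$-statistic instead, which also includes the terms $\kappa(X_i,Y_i)$. Our lower bounds hold for both estimators, and our upper bounds use the wild bootstrap.

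MMDAgg takes kernels $\kappa_1,\dots,\kappa_K$ and positive weights $w_k$ with sum at most one. It computes $\widehat M_k=\widehat M(\kappa_k)$ and two independent batches of resampled statistics, $(\widehat M^b_{k,1})_{b\le B_1}$ and $(\widehat M^b_{k,2})_{b\le B_2}$. Define
$$\mathsf p_k(x)=\frac{\mathbf 1\{\widehat M_k\ge x\}+\#\{b:\widehat M^b_{k,1}\ge x\}}{B_1+1},\qquad P_u=\frac{\#\{b:\mathsf p_k(\widehat M^b_{k,2})\le uw_k\text{ for some }k\}}{B_2}.$$
The algorithm performs $B_3$ bisection steps on $[0,\min_kw_k^{-1}]$, raising the lower endpoint to the midpoint $u$ whenever $P_u\le\alpha$. Let $\widehat u$ be the final lower endpoint. The test rejects if $\mathsf p_k(\widehat M_k)\le\widehat uw_k$ for some $k$. This is Algorithm 1 of Schrab et al. (2023), written with $p$-values.

## 3 Construction of tests and bounds

### 3.1 Assumptions and notation

We fix $d$, $0<s_0<s_1<\infty$, $R,M>0$, and $\alpha,\beta\in(0,1)$ with $\alpha+\beta<1$. Set
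$$\ell=\frac2{4s_0+d}-\frac2{4s_1+d},\qquad\omega=\frac{|\mathbb S^{d-1}|}{(2\pi)^d},\qquad y_*=\frac{1-\alpha-\beta}{1-\alpha},$$
where $|\mathbb S^{d-1}|$ is the area of the unit sphere. As $s$ ranges over $I$, the quantity $\ln T_s$ ranges over an interval of length about $\ell\ln n$.

Constants never depend on $n$, $K$ or the test. Those hidden in $O(\eta)$ depend only on $d$ and $I$. For matrices, $\langle\cdot,\cdot\rangle$ is the Frobenius inner product, and $A^\circ$ is $A$ with its diagonal set to zero.

### 3.2 Tests built from $K$ kernels

Let $W=(W_i)_{i\le n}$ be the list of unordered pairs $W_i=\{X_i,Y_i\}$. It determines the pooled sample but hides the labels.

**Definition 1.** A *$K$-kernel test* has the form
$$\Delta=\mathbf 1\{\widehat M(\kappa_k)>t_k\text{ for some }k\le K\}.$$
The real symmetric functions $\kappa_k$ and the thresholds $t_k\in[-\infty,\infty]$ may depend measurably on $W$ and on a random variable $\mathcal R$ independent of the data. We write $\Xi_n(K)$ for the infimum of $\Xi(\Delta)$ over $K$-kernel tests of level $\alpha$.

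The correction $\widehat u$ depends slightly on the labels, so MMDAgg is not exactly of this form. Our lower bounds nevertheless apply to it.

**Proposition 2 (proof in Appendix A.1).** *Consider MMDAgg with $K$ kernels and weights chosen from the unordered pooled sample, either calibration, and any $B_1,B_2,B_3$. There is a $K$-kernel test of level $\alpha+1/(B_2+1)$ which rejects whenever MMDAgg does. Kernels through which MMDAgg can never reject need not be counted in $K$.*

### 3.3 Limiting the power of $K$ quadratic statistics

Write $W_i=\{W_i^+,W_i^-\}$ in lexicographic order. Let $\epsilon_i=1$ if $X_i=W_i^+$, and $\epsilon_i=-1$ otherwise. Each term of an MMD statistic involves at most two of these signs. Given $(W,\mathcal R)$, a $K$-kernel test is therefore
$$\varphi(\epsilon)=\mathbf 1\{\max_{k\le K}Q_k(\epsilon)>0\},\tag{2}$$
where the $Q_k$ are multilinear polynomials of degree at most two.

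For intuition, suppose that one of $L$ independent standard Gaussian variables, one per scale, has its mean raised by $\theta$. If only $K$ linear combinations are observed, a typical scale retains a squared signal of $\theta^2K/L$. This must exceed about $2\ln K$ to stand out. The difficulty is that arbitrary kernels need not give statistics that are close to Gaussian.

For $Q(x)=\bar Q+b^\top x+x^\top Ax$, with $A$ symmetric and $A=A^\circ$, define
$$\mathrm{Inf}_i(Q)=b_i^2+4\sum_{i'}A_{ii'}^2,\qquad\Phi(Q)=\sum_i\mathrm{Inf}_i(Q).$$
Under uniform signs or standard Gaussian inputs, $\Phi/2\le\operatorname{var}Q\le\Phi$. We call $Q$ *$\tau$-regular* if $\Phi>0$ and $\max_i\mathrm{Inf}_i\le\tau\Phi$. We call it *$\delta$-frozen* if $\Phi\le\delta\bar Q^2$.

**Lemma 3 (proof in Appendix A.2).** *Let $Q_1,\dots,Q_K$ be as above, $\tau\in(0,1)$ and $\delta\in(0,1/100]$. There is a decision tree which, on a uniform input, reads at most $CK\tau^{-1}\ln(1/\delta)$ coordinates on average. With probability at least $1-32K\delta$, fixing the coordinates read makes every $Q_k$ either $\tau$-regular or $4\delta$-frozen.*

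The next result is the core of the lower bound. For $\mu\in[-1,1]^n$, let $\mathbb E_\mu$ denote expectation under independent signs with means $\mu_i$.

**Proposition 4 (proof in Appendix A.3).** *Fix $c,\eta,y\in(0,1)$. There are $K_0(\eta,y)$ and $n_0(c,\eta,y)$ such that the following holds for $n\ge n_0$, $K_0\le K\le\ln n$ and $L\le\ln^2n$.*

*Let $Z_1,\dots,Z_L$ be matrices with $n$ rows. Put $\Sigma_j=Z_jZ_j^\top$ and $G_{jj'}=\frac12\langle\Sigma_j^\circ,\Sigma_{j'}^\circ\rangle$, and assume that*
$$\max_j\|\Sigma_j\|_{\rm op}\le n^{-c},\qquad\|G\|_{\rm op}\le\Theta:=2(1-\eta)\,y\,\frac{L\ln K}K.$$
*Let $\mu_j=Z_j\zeta$ for a vector $\zeta$ of uniform signs. Then every $\varphi$ of the form (2) satisfies*
$$\frac1L\sum_{j=1}^L\mathbb E\Big[\mathbf 1\{\|\mu_j\|_\infty\le n^{-c}\}\,\mathbb E_{\mu_j}\varphi\Big]\le y+(1-y)\,\mathbb E_0\varphi+\eta.$$

### 3.4 Lower bounds on the price of adaptation

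We apply Proposition 4 to random perturbations of a uniform density, each concentrated on one of $L\asymp\ln n$ thin frequency shells.

**Theorem 5 (proof in Appendix A.4).**

*(a) There is $c_0>0$ such that, for large $n$, every test of level $\alpha$ has $\Xi(\Delta)\ge c_0\sqrt{\ln\ln n}$.*

*(b) For every $\eta_0>0$ there are $K_0,n_0$ such that, for $n\ge n_0$ and $K_0\le K\le\ln n$,*
$$\Xi_n(K)\ge(1-\eta_0)\,4\sqrt{y_*M\omega\ell\,\frac{\ln n\,\ln K}K}.$$

### 3.5 MMDAgg with $K$ mixture kernels

Fix a small $\eta>0$ and a constant $H\ge1$. Divide the interval
$$\Big[\Big(\frac2{4s_1+d}-\eta\ell\Big)\ln n,\ \Big(\frac2{4s_0+d}+\eta\ell\Big)\ln n\Big]\tag{3}$$
into $K$ equal parts, written $[\ln(HT_k^-),\ln(T_k^+/H)]$. Define $\kappa_k(x,x')=\kappa_k(x-x')$ by
$$\kappa_k(x)=\frac1{c_d}\int_{1/T_k^+}^{1/T_k^-}\lambda^{d/2}\,\frac{e^{-|x|^2/(2\lambda^2)}}{(2\pi\lambda^2)^{d/2}}\,\frac{d\lambda}\lambda,\qquad c_d=\int_0^\infty\lambda^{d/2}e^{-\lambda^2/2}\frac{d\lambda}\lambda.\tag{4}$$
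These kernels are bounded and characteristic, and they do not depend on $s$, $R$ or $M$. The factor $\lambda^{d/2}$ equalises the contributions of the different bandwidths to the null variance.

**Proposition 6 (proof in Appendix A.5).** *Fix $\alpha_0,\beta_0\in(0,1)$ and a small enough $\eta>0$. There are $H=H(\eta,d,I)$, $C_0$ and $n_0$ such that the following holds for $n\ge n_0$ and $1\le K\le\ln n$. Put*
$$z=4(1+4\eta)\sqrt{M\omega\Big(\frac{\ell\ln n}K+C_0\Big)}\,\big(\sqrt{\ln K}+C_0\big).\tag{5}$$
*For every $s\in I$ there is $k\le K$ such that, with $B_1\ge2K/\alpha_0$, the wild bootstrap test $\mathbf 1\{\mathsf p_k(\widehat M_k)\le\alpha_0/K\}$ has power at least $1-\beta_0$ against all $(p,q)\in\mathcal F_s$ with $\|p-q\|_2\ge r_s(z)$.*

**Theorem 7 (proof in Appendix A.6).** *Take $\alpha_0=\alpha\beta/8$ and $\beta_0=\beta/2$ in Proposition 6. Run MMDAgg with the kernels (4), uniform weights and the wild bootstrap, with $B_1\ge16K/(\alpha\beta)$, $B_2\ge1$ and $B_3\ge\log_2(8K/(\alpha\beta))$. Its price is at most (5).*

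### 3.6 The optimal price with $K$ kernels

**Theorem 8 (proof in Appendix A.7).**

*(a) For large $n$, uniformly over $K\ge1$,*
$$\Xi_n(K)\asymp\sqrt{\frac{\ln n\,\ln(1+K')}{K'}},\qquad K'=\min(K,\ln n).$$

*(b) If $K\to\infty$ and $K=o(\ln n)$, then*
$$\Xi_n(K)\sim4\sqrt{y_*M\omega\ell\,\frac{\ln n\,\ln K}K}.$$

The factor $y_*$ appears because a randomised test can leave some scales uncovered and still have power $1-\beta$. With the deterministic kernels (4), Theorem 7 comes arbitrarily close to the same formula without $y_*$. For $\alpha=\beta=0.05$, the ratio between the two is $y_*^{-1/2}<1.03$.

**Corollary 9 (proof in Appendix A.7).** *A bounded number of kernels has optimal price of order $\sqrt{\ln n}$. The price $O(\ln\ln n)$ is attainable if and only if $K\gtrsim\ln n/\ln\ln n$. The price $O(\sqrt{\ln\ln n})$ is attainable if and only if $K\gtrsim\ln n$.*

By Proposition 2, these necessary conditions apply to MMDAgg whenever $\alpha+1/(B_2+1)+\beta$ stays bounded away from one.

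They also constrain the number of resamples. With the weights $w_k=6/(\pi k)^2$ of Schrab et al. (2023, Corollary 10), we have $\widehat uw_k<k^{-2}$. Kernel $k$ can then reject only if $k^2<B_1+1$, so a price $O(\ln\ln n)$ requires $B_1\gtrsim(\ln n/\ln\ln n)^2$. For this guarantee, $B_1$ must grow as in their Theorem 9. The constant bound on $B_1$ printed in their Corollary 10 is not enough.

## 4 Related work

Fromont et al. (2013), Albert et al. (2022), Schrab et al. (2023), Li and Yuan (2024), Hagrass et al. (2024) and Hagrass and Sriperumbudur (2026) obtain adaptive kernel tests by searching over bandwidths or regularisation parameters, with an iterated logarithmic loss. These works analyse particular collections. They do not bound what an arbitrary collection of a given size can do. Balasubramanian et al. (2021) show that an MMD test is suboptimal when its kernel does not change with $n$. Our kernels may depend on $n$ and on the pooled data.

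For unrestricted tests, Spokoiny (1996) and Ingster (2000) identified the price $\sqrt{\ln\ln n}$. Kim (2026) gives matching adaptive bounds for two-sample testing of Hölder densities in $L^1$. Theorem 5(a) follows Ingster's argument and is included for completeness. Ji and Nussbaum (2017) study sharp adaptive constants in Gaussian white noise, again without restricting the test.

The passage from signs to Gaussian variables through regularity, invariance and anticoncentration is standard for polynomial threshold functions (Mossel et al., 2010; Diakonikolas et al., 2010). Lemma 3 is a variant of the regularity lemmas of Diakonikolas et al. (2010) and De et al. (2014). We prove it because we need a mild dependence on $K$. Diakonikolas et al. (2025) prove testing lower bounds against a single polynomial threshold function in a different model, using moment matching.

Detection from few linear measurements is studied by Arias-Castro (2012), and the truncated second moment method is classical (Ingster and Suslina, 2003). The step we add is to replace each alternative by a projected one which the $K$ statistics cannot distinguish from it. The tail bound in Appendix A.5 is a Hanson–Wright inequality, proved with the entropy method in the spirit of Boucheron et al. (2003).

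## 5 Conclusion and future work

We have determined the price of adaptation for tests aggregating $K$ MMD statistics. The guarantee for MMDAgg can be improved from $\ln\ln n$ to $\sqrt{\ln\ln n}$ and no further. No selection of kernels from the pooled sample reaches that price with $o(\ln n)$ of them. These statements are asymptotic and involve only logarithms of $n$, so they are compatible with small collections working well in experiments.

Three questions remain. First, we have not found the exact constant for bounded $K$ or for $K\gtrsim\ln n$. Second, Theorem 5(b) does not cover kernels trained on labelled data, or smooth combinations of statistics such as MMD-FUSE (Biggs et al., 2023). Third, we have treated only equal sample sizes and isotropic smoothness.

## Appendix A. Proofs

We use the following standard facts. Here $\zeta$ is a vector of uniform signs and $g$ is a standard Gaussian vector.

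- **(F1)** If $Q$ has degree at most two, then $\mathbb EQ(\zeta)^4\le81(\mathbb EQ(\zeta)^2)^2$ (O'Donnell, 2014, Chapter 9).
- **(F2)** If $Q$ has degree at most two and $\mathbb EQ(g)^2\ge1/2$, then $\mathbb P(|Q(g)|\le\delta)\le C\sqrt\delta$ (Carbery and Wright, 2001).
- **(F3)** For independent positive semidefinite $D\times D$ matrices $S_i$ of operator norm at most $a$, we have $\mathbb E\|\sum S_i\|_{\rm op}\le(e-1)\|\sum\mathbb ES_i\|_{\rm op}+a\ln D$ (Tropp, 2015, Theorem 5.1.1).
- **(F4)** For i.i.d. $U_i$ and symmetric $\Psi$, the variance of $\sum_{i\ne i'}\Psi(U_i,U_{i'})$ is at most $4n(n-1)^2\operatorname{var}(\mathbb E[\Psi\mid U_1])+2n(n-1)\mathbb E\Psi^2$. This follows from Hoeffding's variance formula.
- **(F5)** If $\|B\|_{\rm op}<1$, then $\mathbb Ee^{|B\zeta|^2/2}\le\det(I-B^\top B)^{-1/2}$. To see this, write the left side as $\mathbb Ee^{g^\top B\zeta}$ and use $\cosh x\le e^{x^2/2}$.
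- **(F6)** If $U_0,\dots,U_B$ are exchangeable, then $\mathbb P(1+\#\{b\ge1:U_b\ge U_0\}\le x)\le x/(B+1)$ for $x\ge0$ (Romano and Wolf, 2005, Lemma 1).

### A.1 Proof of Proposition 2

Apply the random permutations or swaps to the arrangement $(W^+,W^-)$ instead of the observed data. A uniform group element composed with a fixed one is uniform, so the joint law of the data and the resamples is unchanged. The resampled statistics are now functions of $(W,\mathcal R)$. Put
$$S_k(x)=\frac{1+\#\{b:\widehat M^b_{k,1}\ge x\}}{w_k(B_1+1)},\qquad S^b=\min_kS_k(\widehat M^b_{k,2}),$$
and let $S^*$ be the $(\lfloor\alpha B_2\rfloor+1)$-th smallest of the $S^b$.

Since $\mathsf p_k\le w_kS_k$, every $b$ with $S^b\le u$ is counted in $P_u$. Either $\widehat u=0$ or $P_{\widehat u}\le\alpha$, and in both cases $\widehat u<S^*$. Also $\mathsf p_k(\widehat M_k)=w_kS_k(\widehat M_k)$. Hence rejection through kernel $k$ implies $S_k(\widehat M_k)<S^*$.

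As $S_k$ is a nonincreasing left-continuous step function, this last condition reads $\widehat M_k>t_k$, where $t_k$ is a function of $(W,\mathcal R)$. These thresholds define the required test.

Under the null, $\min_kS_k(\widehat M_k)$ and $S^1,\dots,S^{B_2}$ are exchangeable. By (F6), the level is at most $(\lfloor\alpha B_2\rfloor+1)/(B_2+1)\le\alpha+1/(B_2+1)$. Deleting kernels from this test can only lower its level. ∎

### A.2 Proof of Lemma 3

At each node, permanently *retire* every $k$ whose current restriction is $16\delta^2$-frozen. If some unretired $Q_k$ is not $\tau$-regular, read its most influential coordinate and charge this step to $k$. Otherwise stop.

Fix $k$. Reading coordinate $i$ preserves the expected influence of every other coordinate, so it lowers the expected value of $\Phi(Q_k)$ by $\mathrm{Inf}_i(Q_k)$. Therefore $\Phi(Q_k)(1-\tau)^{-N}$ is a supermartingale, where $N$ counts the charges to $k$.

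**Number of coordinates read.** Let $m=\lceil\tau^{-1}\ln(2/\delta^4)\rceil$. Condition on a node at which $k$ is unretired, and let $v>0$ be the conditional second moment of $Q_k$. Let $\mathcal B$ be the event that $k$ receives $m$ further charges and is still unretired afterwards. On $\mathcal B$, write $\Phi'$ and $\bar Q'$ for the values at that time.

Since $\Phi\le2v$ at the start,
$$\mathbb P(\mathcal B,\ \Phi'>\delta^2v)\le2(1-\tau)^m/\delta^2\le\delta^2.$$
If $\mathcal B$ holds and $\Phi'\le\delta^2v$, then $|\bar Q'|<\sqrt v/4$, because $k$ is unretired. By Chebyshev's inequality, $|Q_k|\ge\sqrt v/2$ then has conditional probability at most $16\delta^2$.

On the other hand, (F1) and the Paley–Zygmund inequality give $\mathbb P(|Q_k|\ge\sqrt v/2)\ge1/144$. Thus
$$\mathbb P(\mathcal B^c)\ge1/144-17\delta^2\ge1/288.$$
Repeating the argument shows that $k$ receives at most $288m$ charges on average.

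**State at the leaf.** Unretired polynomials are $\tau$-regular at the leaf. Suppose that $k$ retires with mean $\bar Q$. Its leaf values satisfy
$$\mathbb E[\Phi_{\rm leaf}+(\bar Q_{\rm leaf}-\bar Q)^2]\le32\delta^2\bar Q^2.$$
With probability at least $1-32\delta$, the quantity in brackets is at most $\delta\bar Q^2$. In that case $|\bar Q_{\rm leaf}|\ge|\bar Q|/2$ and $\Phi_{\rm leaf}\le4\delta\bar Q_{\rm leaf}^2$. A union bound over $k$ finishes the proof. ∎

### A.3 Proof of Proposition 4

Put $\delta=n^{-c/9}$ and $\tau=\delta^8$. The notation $\widetilde O$ hides powers of $\ln n$, so $K$, $L$ and $\Theta$ are $\widetilde O(1)$. Let $\mathcal E_j=\{\|\mu_j\|_\infty\le n^{-c}\}$.

**Step 1: each alternative acts as a shift.** Let $\epsilon$ be uniform and independent of $\mu=\mu_j$, and run the tree of Lemma 3 on $\epsilon$. On $\mathcal E_j$, form $\epsilon'$ by independently overwriting each $\epsilon_i$ with $\operatorname{sign}(\mu_i)$ with probability $|\mu_i|$. Given $\mu$, the signs $\epsilon'_i$ are independent with means $\mu_i$.

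The probability that a coordinate read by the tree is overwritten is $\widetilde O(n^{-c}/\tau)=\widetilde O(\delta)$. It therefore suffices to prove the inequality, with $\eta/2+o(1)$ in place of $\eta$, conditionally on each leaf where the conclusion of Lemma 3 holds. From now on the $Q_k$ are the restricted polynomials. The unread coordinates of $\epsilon$ remain uniform and independent of $\mu$ and of the overwriting.

Let $Q(x)=\bar Q+b^\top x+x^\top Ax$ be one of them, with zero coefficients on the coordinates read. With $\bar\epsilon=\epsilon'-\mu$,
$$Q(\epsilon')-Q(\epsilon)-\langle A,\Sigma_j^\circ\rangle=[Q(\bar\epsilon)-Q(\epsilon)]+2\mu^\top A\bar\epsilon+b^\top\mu+[\mu^\top A\mu-\langle A,\Sigma_j^\circ\rangle].$$
Given $\mu$, the pairs $(\epsilon_i,\bar\epsilon_i)$ are independent and centred, with $\mathbb E\bar\epsilon_i^2\le1$ and $\mathbb E(\bar\epsilon_i-\epsilon_i)^2\le2|\mu_i|$. Distinct monomials contribute orthogonal terms, so the first bracket has conditional second moment at most $C\|\mu\|_\infty\Phi$.

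On $\mathcal E_j$, the other three terms have second moments at most
$$4\|\Sigma_j\|_{\rm op}\|A\|_F^2,\qquad\|\Sigma_j\|_{\rm op}|b|^2,\qquad2\|Z_j^\top AZ_j\|_F^2\le2\|\Sigma_j\|_{\rm op}^2\|A\|_F^2.$$
Consequently,
$$\mathbb E\Big[\mathbf 1_{\mathcal E_j}\big(Q(\epsilon')-Q(\epsilon)-\langle A,\Sigma_j^\circ\rangle\big)^2\Big]\le Cn^{-c}\Phi(Q).\tag{6}$$

**Step 2: passing to Gaussian inputs.** We have $\langle A,\Sigma_j^\circ\rangle^2\le\Theta\,\Phi(Q)$. If $Q$ is $4\delta$-frozen, (6) and Chebyshev's inequality show that $Q(\epsilon)$ and $Q(\epsilon')$ have the sign of $\bar Q$, except with probability $\widetilde O(\delta)$.

If a frozen polynomial has $\bar Q>0$, then $\mathbb E_0\varphi=1-o(1)$ on this leaf and there is nothing to prove. Otherwise we discard the frozen polynomials, at a cost $\widetilde O(\delta)$. Normalise the others to have $\Phi=1$, and collect them in a vector $\mathbf Q$. Let $A_k$ be their matrices and put $m_j=(\langle A_k,\Sigma_j^\circ\rangle)_k$.

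Take a smooth nondecreasing function $\sigma$, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Define
$$F(v)=1-\prod_k\big(1-\sigma(v_k/\delta)\big).$$
Its partial derivatives of order $r\le3$ are bounded by $C\delta^{-r}$, and
$$F(v-\delta\mathbf 1)\le\mathbf 1\{\max_kv_k>0\}\le F(v).$$
The two outer terms agree unless some $|v_k|\le\delta$.

For any shift $m$, we have
$$|\mathbb EF(\mathbf Q(\epsilon)+m)-\mathbb EF(\mathbf Q(g)+m)|\le C\delta^{-3}K^2\sum_{k,i}\mathrm{Inf}_i(Q_k)^{3/2}\le C\delta^{-3}K^3\sqrt\tau=\widetilde O(\delta).\tag{7}$$
Indeed, replace the signs by Gaussian variables one at a time and expand $F$ in the replaced coordinate. The terms of order at most two have equal expectations. The coefficient of $x_i$ in $Q_k$ is affine in the other inputs, so its third absolute moment is at most $C\,\mathrm{Inf}_i(Q_k)^{3/2}$. This bounds the remainder as claimed.

By (6), (7) and the Lipschitz bound on $F$,
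$$\mathbb E[\mathbf 1_{\mathcal E_j}\varphi(\epsilon')]\le\mathbb EF(\mathbf Q(g)+m_j)+o(1).\tag{8}$$
By (F2), and (7) with $m=-\delta\mathbf 1$,
$$\mathbb EF(\mathbf Q(g))\le\mathbb E_0\varphi+o(1).\tag{9}$$

**Step 3: projecting the alternatives.** The matrix with columns $m_1,\dots,m_L$ has at most $K$ rows. Let $\Pi$ be the orthogonal projection of $\mathbb R^L$ onto its row space, and set
$$S_j=\sum_l\Pi_{lj}\Sigma_l^\circ,\qquad\Gamma_{jj'}=\tfrac12\langle S_j,S_{j'}\rangle.$$
Then $(\langle A_k,S_j\rangle)_k=m_j$. Also $\|S_j\|_{\rm op}\le\sqrt L\,n^{-c}$, since $\|\Sigma_l^\circ\|_{\rm op}\le\|\Sigma_l\|_{\rm op}$. Finally $\Gamma=\Pi G\Pi$, so
$$\|\Gamma\|_{\rm op}\le\Theta,\qquad\operatorname{tr}\Gamma\le K\Theta.$$

Let $N_j=(I+S_j)^{1/2}$. The variable $Q_k(N_jg)-Q_k(g)$ has mean $\langle A_k,S_j\rangle$ and variance
$$|(N_j-I)b_k|^2+2\|N_jA_kN_j-A_k\|_F^2\le C\|S_j\|_{\rm op}^2.$$
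Writing $\Lambda_j$ for the density of $\mathcal N(0,I+S_j)$ with respect to $\mathcal N(0,I)$, we obtain
$$\mathbb EF(\mathbf Q(g)+m_j)=\mathbb E[\Lambda_j(g)F(\mathbf Q(g))]+o(1).\tag{10}$$

**Step 4: most projected alternatives are undetectable.** Let
$$J=\{j:\Gamma_{jj}\le2(1-\eta)\ln K\}.$$
The trace bound gives $|J|\ge(1-y)L$. Since $\|S_j\|_F=\widetilde O(1)$ and $\|S_j\|_{\rm op}=\widetilde O(n^{-c})$, Gaussian integration and the series for $\ln\det$ give
$$\mathbb E\Lambda_j\Lambda_{j'}=\det(I-S_jS_{j'})^{-1/2}=e^{\Gamma_{jj'}+o(1)}.$$

Under $\mathcal N(0,I+S_j)$, the variable $\ln\Lambda_j$ is distributed as $\frac12g^\top S_jg-\frac12\ln\det(I+S_j)$. Its mean is $\Gamma_{jj}/2+o(1)$ and its variance is $\Gamma_{jj}$. Put $\widetilde\Lambda_j=\Lambda_j\mathbf 1\{\Lambda_j\le K^{1-\eta/2}\}$. For $j\in J$ and large $n$, Chebyshev's inequality yields
$$\mathbb E(\Lambda_j-\widetilde\Lambda_j)\le\frac9{\eta^2\ln K}.\tag{11}$$

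For $j\in J$ we also have
$$\sum_{j'}\Gamma_{jj'}^2\le\Theta\,\Gamma_{jj}\le4L(\ln K)^2/K.$$
Hence at most $4L(\ln K)^4/K$ indices $j'$ satisfy $\Gamma_{jj'}>1/\ln K$. For these, we use $\mathbb E\widetilde\Lambda_j\widetilde\Lambda_{j'}\le K^{1-\eta/2}$. The average $\bar\Lambda$ of the $\widetilde\Lambda_j$ over $J$ therefore satisfies
$$\mathbb E(\bar\Lambda-1)^2\le e^{1/\ln K}-1+\frac{4(\ln K)^4}{(1-y)K^{\eta/2}}+\frac{18}{\eta^2\ln K}+o(1).$$
Combine this with (11) and $0\le F\le1$. For $K\ge K_0(\eta,y)$ and large $n$,
$$\frac1{|J|}\sum_{j\in J}\mathbb E[\Lambda_j(g)F(\mathbf Q(g))]\le\mathbb EF(\mathbf Q(g))+\frac\eta2.$$
The indices outside $J$ form a fraction at most $y$, and each contributes at most one. Equations (8), (9) and (10) now give the required inequality on the leaf. Averaging over leaves completes the proof. ∎

### A.4 Proof of Theorem 5

**The perturbations.** Fix a small $\eta>0$. Let $p_0$ be the uniform density on $\Omega=[0,a]^d$, whose volume is $v=a^d=(1+\eta)/M$. Write $\langle\cdot,\cdot\rangle_0$ and $\|\cdot\|_0$ for the inner product and norm of $L^2(p_0)$.

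Choose an integer $N_0>s_1$, and on $\Omega$ put
$$\chi(x)=\prod_{i=1}^d\big(1-\cos^{2N_1}(\pi x_i/a)\big)^{N_0},$$
with $N_1$ so large that $\|\chi\|_0^2\ge1-\eta$. This trigonometric polynomial takes values in $[0,1]$ and vanishes to order $2N_0$ on the boundary. Its frequencies lie in $(2\pi/a)\mathbb Z^d$ and have norm at most some constant $\nu_0$. Let
$$L=\Big\lfloor\frac{(1-2\eta)\ell\ln n}\eta\Big\rfloor,\qquad T_j=n^{2/(4s_1+d)+\eta\ell}e^{j\eta}\quad(0\le j\le L).$$

For $j\ge1$, consider the $\nu\in(2\pi/a)\mathbb Z^d$ with $T_{j-1}+\nu_0<|\nu|\le T_j-\nu_0$. Let $E_j$ consist of the functions $\sqrt2\cos(\nu^\top x)$ and $\sqrt2\sin(\nu^\top x)$, one pair for each $\pm\nu$. They are orthonormal in $L^2(p_0)$. Writing $D_j=|E_j|$ and counting lattice points,
$$\sum_{e\in E_j}e(x)^2=D_j,\qquad D_j\sim v\omega T_j^d\,\frac{1-e^{-d\eta}}d.$$

Let $\theta^2$ lie between a positive constant and $\frac14\ln n$. The $j$-th prior draws
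$$f=\gamma_j\,\chi\sum_{e\in E_j}\zeta_e\,e,\qquad\text{where }2n^2\gamma_j^4D_j=\theta^2.$$
Each $\chi e$ has its frequencies in the shell $T_{j-1}<|\nu|\le T_j$. These functions are therefore centred, and are orthogonal for different $j$. Within shell $j$, their Gram matrix $B_j$ satisfies $0\preceq B_j\preceq I$ and $\operatorname{tr}B_j=D_j\|\chi\|_0^2$.

Since $T_0$ grows polynomially and $T_L^{d/2}\le n^{d/(4s_0+d)}$, there is $c\in(0,1)$ such that, for large $n$,
$$n\gamma_j^2\le n^{-4c},\qquad\gamma_j^2D_j\le n^{-4c}.\tag{12}$$
The Lipschitz constant of $f$ is bounded by a power of $n$. Hoeffding's inequality on a grid of polynomial size shows that $\mathcal E=\{\|f\|_\infty\le n^{-c}/2\}$ has probability $1-o(1)$. On $\mathcal E$, the functions $p=p_0(1+f)$ and $q=p_0(1-f)$ are densities bounded by $M$.

**Smoothness and separation.** Let $\psi=p-q$. Then $\|\psi\|_2^2=4\gamma_j^2\,\zeta^\top B_j\zeta/v$, and $\operatorname{var}(\zeta^\top B_j\zeta)\le2D_j$. Uniformly in $j$, with probability $1-o(1)$,
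$$(1-\eta)z_0\le n\|\psi\|_2^2\,T_j^{-d/2}\le(1+\eta)z_0,\tag{13}$$
where
$$z_0=\theta\|\chi\|_0^2\sqrt{\frac{8\omega(1-e^{-d\eta})}{dv}}=(1+O(\eta))\,\theta\sqrt{8M\omega\eta}.$$

The function $\psi$ is $N_0$ times continuously differentiable on $\mathbb R^d$. Parseval's identity on $\Omega$ bounds its squared Sobolev seminorm of order $N_0$ by $T_j^{2N_0}\|\psi\|_2^2$. By Hölder's inequality, the same bound holds with any $s\le N_0$ in place of $N_0$.

For large $n$, there is $s\in I$ with $T_s((1+\eta)z_0)=T_j$. For this $s$, (1) and (13) give $\psi\in\mathcal S_d^s(R)$ and
$$nR^{-d/(2s)}\|\psi\|_2^{2+d/(2s)}\ge(1-O(\eta))z_0.$$
Define the average power of a test by
$$\mathrm{Pow}(\Delta)=\frac1L\sum_j\mathbb E_{f\sim j}\big[\mathbf 1_{\mathcal E}\,\mathbb P_{p,q}(\Delta=1)\big].$$
If it stays below $1-\beta$ by a fixed margin, then for large $n$ some $f\in\mathcal E$ satisfying (13) has power less than $1-\beta$. In that case
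$$\Xi(\Delta)\ge(1-O(\eta))\,\theta\sqrt{8M\omega\eta}.\tag{14}$$

**Likelihood ratios.** Relative to the null $p=q=p_0$, the likelihood ratio is
$$\Lambda_f=\prod_i(1+f(X_i))(1-f(Y_i)).$$
Its null moments are $\mathbb E\Lambda_f\Lambda_{f'}=(1+r)^{2n}$, where $r=\langle f,f'\rangle_0$. For different shells, $r=0$. For independent draws from shell $j$, we have $r=\gamma_j^2\zeta^\top B_j\zeta'$. Integrating out $\zeta'$ and using (F5) and (12), we get, for $|t|\le3$,
$$\mathbb Ee^{tnr}\le(1-t^2n^2\gamma_j^4)^{-D_j/2}=e^{(1+o(1))t^2\theta^2/4}.\tag{15}$$

**Part (a).** Take $\theta^2=\frac12\ln L$. Under the null, $L^{-1}\sum_j\mathbb E_{f\sim j}[\mathbf 1_{\mathcal E}\Lambda_f]$ has mean $1-o(1)$. By (15), its second moment is at most $1+L^{-1/2+o(1)}$. Hence $\mathrm{Pow}(\Delta)\le\alpha+o(1)$ for every test of level $\alpha$, and (14) applies.

**Part (b).** Fix $y\in(0,y_*)$, and take $\eta$ so small that $y+(1-y)\alpha+\eta<1-\beta$. Set
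$$\theta^2=2(1-2\eta)\,y\,L\ln K/K.$$
For $K_0\le K\le\ln n$ with $K_0$ large, this lies between a positive constant and $\frac14\ln n$.

We first remove the information carried by $W$. Let
$$\Lambda'_f=\prod_i\big(1+f(X_i)-f(Y_i)\big),$$
which is also a likelihood ratio on $\mathcal E$. Under the null, $\mathbb E\Lambda_f\Lambda'_{f'}=\mathbb E\Lambda'_f\Lambda'_{f'}=(1+2r)^n$. When $f,f'\in\mathcal E$,
$$0\le(1+r)^{2n}-(1+2r)^n\le4nr^2e^{2nr}\le4e^{3n|r|}/n.$$
By (15), the null second moment of $\mathbb E_{f\sim j}[\mathbf 1_{\mathcal E}(\Lambda_f-\Lambda'_f)]$ is at most $8n^{-7/16+o(1)}$. We may therefore compute $\mathrm{Pow}(\Delta)$ under $\Lambda'_f$, with error $o(1)$.

Under $\Lambda_f'$, the pairs $W$ have their null law, whatever $f$ is. Given $W$ and $f$, the signs $\epsilon_i$ are independent with means $\mu_i=f(W_i^+)-f(W_i^-)$. On $\mathcal E$ we have $\|\mu\|_\infty\le n^{-c}$. Moreover $\mu=Z_j\zeta$, where the $i$-th row of $Z_j$ is $\gamma_jz_{ji}^\top$ and
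$$z_{ji}=\big((\chi e)(W_i^+)-(\chi e)(W_i^-)\big)_{e\in E_j}.$$
These vectors satisfy
$$|z_{ji}|^2\le4D_j,\qquad\mathbb Ez_{ji}z_{ji}^\top=2B_j,\qquad\mathbb Ez_{ji}z_{j'i}^\top=0\quad(j\ne j').$$

We check the two hypotheses of Proposition 4. First, (F3) and (12) give
$$\mathbb E\|\Sigma_j\|_{\rm op}\le\gamma_j^2(4n+4D_j\ln D_j)\le n^{-3c}.$$
Thus $\max_j\|\Sigma_j\|_{\rm op}\le n^{-c}$ with probability $1-o(1)$.

Second, $G_{jj'}=\frac12\sum_{i\ne i'}\Psi(W_i,W_{i'})$, where $\Psi(W_1,W_2)=(\Sigma_j)_{12}(\Sigma_{j'})_{12}$. We have
$$\mathbb E\Psi=\gamma_j^2\gamma_{j'}^2\|\mathbb Ez_{j1}z_{j'1}^\top\|_F^2.$$
So $\mathbb EG$ is diagonal, with entries at most $2n^2\gamma_j^4D_j=\theta^2$. Furthermore,
$$|(\Sigma_j)_{12}|\le4n^{-4c},\qquad\mathbb E[(\Sigma_j)_{12}^2\mid W_1]\le8\gamma_j^4D_j=4\theta^2/n^2.$$
The Cauchy–Schwarz inequality and (F4) give $\operatorname{var}G_{jj'}\le C(\theta^4/n+\theta^2n^{-8c})$. Hence $\mathbb E\|G-\mathbb EG\|_F^2\to0$, and $\|G\|_{\rm op}\le\Theta$ with probability $1-o(1)$.

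Apply Proposition 4 conditionally on $(W,\mathcal R)$, and average. The average of $\mathbb E_0\varphi$ is the type I error at $p_0$. Every $K$-kernel test of level $\alpha$ thus satisfies
$$\mathrm{Pow}(\Delta)\le y+(1-y)\alpha+\eta+o(1).$$
By (14), its price is at least $(1-O(\eta))\,4\sqrt{yM\omega\ell\ln n\,\ln K/K}$. Taking $y$ close to $y_*$ and $\eta$ small proves (b). ∎

### A.5 Proof of Proposition 6

**A tail bound.** Let $A=A^\circ$ be symmetric and nonzero, with $a=\|A\|_{\rm op}$. For uniform signs $\epsilon$ and $x>0$, we claim that
$$\mathbb P\big(\epsilon^\top A\epsilon>2\|A\|_F\sqrt x+4ax\big)\le e^{-x}.\tag{16}$$
For $0<t<1/(2a)$, let $\phi(t)=\ln\mathbb Ee^{t\epsilon^\top A\epsilon}\ge0$, and let $\mathbb E^t$ denote expectation under the tilted law. Conditioning on all coordinates but one gives
$$\phi'(t)=\sum_i\mathbb E^t\big[(A\epsilon)_i\tanh(2t(A\epsilon)_i)\big]\le2t\,\mathbb E^t|A\epsilon|^2.$$
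The tilted law has relative entropy $t\phi'-\phi\le t\phi'$. The Gibbs variational inequality and (F5) yield
$$\frac ta\,\mathbb E^t|A\epsilon|^2\le t\phi'(t)+\ln\mathbb Ee^{(t/a)|A\epsilon|^2}\le t\phi'(t)+\frac ta\cdot\frac{\|A\|_F^2}{1-2ta}.$$
Thus $\phi'(t)\le2t\|A\|_F^2/(1-2ta)^2$, and so $\phi(t)\le t^2\|A\|_F^2/(1-2ta)^2$. Chernoff's bound with $t=\sqrt x/(\|A\|_F+2a\sqrt x)$ gives (16).

**Norms of the kernels.** Fix $s\in I$ and put $T=T_s(z)$. For large $n$, $\ln T$ lies in the interval (3). Choose $k$ with $HT_k^-\le T\le T_k^+/H$, and drop the index $k$. The Fourier transform of $\kappa$ is radially decreasing and equals
$$\widehat\kappa(\xi)=|\xi|^{-d/2}w(|\xi|),\qquad w(t)=\frac1{c_d}\int_{t/T^+}^{t/T^-}\lambda^{d/2}e^{-\lambda^2/2}\frac{d\lambda}\lambda.$$
Here $0\le w\le1$, and $\int_0^\infty w(t)\,dt/t=\ln(T^+/T^-)$ by Fubini's theorem. Therefore
$$\|\kappa\|_2^2\le V:=\omega\ln(T^+/T^-)=\omega\Big(\frac{(1+2\eta)\ell\ln n}K+2\ln H\Big).$$
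Note that $V\ge\omega\ell$. For small $\eta$, there is $c>0$ such that
$$\|\kappa\|_1\le C(T^-)^{-d/2}\le Cn^{-c},\qquad\|\kappa\|_\infty\le C(T^+)^{d/2}\le Cn^{1-c}.$$

**The signal.** Let $\gamma=d/(4s)$. Choose $C_1$ so that $C_1^{2s}\ge1+1/\gamma$ and $C_1^{d/2}\ge1+\gamma$ for all $s\in I$. Then choose $H=H(\eta,d,I)$ so large that $w\ge1-\eta$ on $[T/C_1,C_1T]$. For all $\xi$,
$$\widehat\kappa(\xi)\ge(1-\eta)T^{-d/2}\big(1+\gamma-\gamma|\xi/T|^{2s}\big).$$
On the annulus $T/C_1\le|\xi|\le C_1T$, this follows from $x^{-\gamma}\ge1+\gamma-\gamma x$. For smaller $|\xi|$, it follows from the monotonicity of $\widehat\kappa$. For larger $|\xi|$, the right side is nonpositive.

Let $\psi=p-q\in\mathcal S^s_d(R)$ satisfy $\|\psi\|_2\ge r_s(z)$. By (1),
$$m:=\mathbb E\widehat M=(2\pi)^{-d}\int\widehat\kappa\,|\widehat\psi|^2\ge(1-\eta)T^{-d/2}\big((1+\gamma)\|\psi\|_2^2-\gamma r_s(z)^2\big)\ge\frac{(1-\eta)z}n.\tag{17}$$

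**Fluctuations of the statistic.** Since $\kappa\ge0$, the square $h_{12}^2$ is at most the squared sum of its two positive terms plus the squared sum of its two negative terms. Within each sum, the two terms are independent. Hence
$$\mathbb Eh_{12}^2\le4MV+4M^2\|\kappa\|_1^2=(1+o(1))\,4MV.$$
Also $\mathbb E[h_{12}\mid X_1,Y_1]=(\kappa*\psi)(X_1)-(\kappa*\psi)(Y_1)$, whose variance is at most
$$2M\|\kappa*\psi\|_2^2\le2M\|\kappa\|_1m.$$
By (17), $nm$ is bounded away from zero. Thus (F4) bounds the standard deviation of $\widehat M$ by $o(m)+3\sqrt{MV}/n$. With probability at least $1-\beta_0/3$,
$$\widehat M\ge(1-o(1))m-C\sqrt{MV}/n.\tag{18}$$

**The bootstrap threshold.** Let $A=(h_{ij}\mathbf 1\{i\ne j\})$. We have $\mathbb E[h_{12}^2\mid X_1,Y_1]\le16MV$ and $|h_{12}|\le2\|\kappa\|_\infty$. By (F4), $\operatorname{var}\|A\|_F^2=o(n^4V^2)$. So, with probability $1-o(1)$,
$$\|A\|_F\le(1+\eta/4)\,2n\sqrt{MV}.$$

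Given $(X_i,Y_i)$, the variables $|h_{ij}|$ for $j\ne i$ are independent, with means at most $4M\|\kappa\|_1$. Bernstein's inequality and a union bound show that, with probability $1-o(1)$,
$$\|A\|_{\rm op}\le\max_i\sum_{j\ne i}|h_{ij}|\le C(n\|\kappa\|_1+\|\kappa\|_\infty\ln n)\le Cn^{1-c}\ln n.$$

Put $x=\ln(6K/(\alpha_0\beta_0))$. On these two events, (16) shows that a bootstrapped statistic exceeds
$$t^*=(1+\eta/2)\,4\sqrt{MVx}/n$$
with conditional probability at most $e^{-x}$, for large $n$.

**Conclusion.** Suppose that $\eta$ is small and $C_0$ is large. Then (5), (17) and (18) imply $\widehat M>t^*$, because $(1-\eta)(1+4\eta)>(1+\eta)(1+\eta/2)$.

Since $\alpha_0(B_1+1)/K\ge2$, the test then rejects unless more than $\alpha_0(B_1+1)/(2K)$ bootstrapped statistics exceed $t^*$. By Markov's inequality, this has probability at most $2Ke^{-x}/\alpha_0=\beta_0/3$. The total failure probability is at most $2\beta_0/3+o(1)$. ∎

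### A.6 Proof of Theorem 7

Let $u_0=2\alpha_0$. Given the data, $\widehat M^b_{k,2}$ is exchangeable with the first batch. By (F6),
$$\mathbb P\big(\mathsf p_k(\widehat M^b_{k,2})\le u_0/K\big)\le\frac{u_0}K+\frac1{B_1+1}\le\frac{2u_0}K.$$
Hence $\mathbb EP_{u_0}\le2u_0$, and $P_{u_0}\le\alpha$ with probability at least $1-2u_0/\alpha=1-\beta/2$.

On this event, the upper bisection endpoint never falls below $u_0$, since $P_u$ is nondecreasing in $u$. Therefore $\widehat u\ge u_0-K2^{-B_3}\ge\alpha_0$. MMDAgg then rejects whenever the test of Proposition 6 does, and the latter fails with probability at most $\beta/2$. ∎

### A.7 Proofs of Theorem 8 and Corollary 9

**Theorem 8(a).** For $K_0\le K\le\ln n$, the lower bound is Theorem 5(b). For $K<K_0$, use $\Xi_n(K)\ge\Xi_n(K_0)$. For $K>\ln n$, use Theorem 5(a).

For the upper bound, apply Proposition 6 with $\lfloor K'\rfloor$ kernels, $\alpha_0=\alpha$ and $\beta_0=\beta$. Reject when one of the single tests does. As in Appendix A.1, this is a $K$-kernel test. It has level $\alpha$ by (F6) and a union bound, and its price (5) has the stated order.

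**Theorem 8(b).** The lower bound is Theorem 5(b). For the upper bound, fix $y\in(y_*,1)$ and a small $\eta$. Apply Proposition 6 with $\widetilde K=\lceil K/y\rceil$ kernels and $\alpha_0=\beta_0=\eta$.

With probability $\alpha-\eta$, reject outright, which corresponds to $t_1=-\infty$. Otherwise choose $K$ of the $\widetilde K$ kernels uniformly at random, and reject if one of their tests does. This is a $K$-kernel test of level $\alpha$. Against the alternatives of Proposition 6, its power is at least
$$\alpha-\eta+(1-\alpha+\eta)(1-\eta)K/\widetilde K.$$
This exceeds $1-\beta$ for small $\eta$ and large $K$, because $\alpha+(1-\alpha)y_*=1-\beta$. Its price is at most (5) with $\widetilde K$ in place of $K$, which is asymptotic to
$$4(1+4\eta)\sqrt{yM\omega\ell\,\ln n\,\ln K/K}.$$
Let $\eta\to0$ and then $y\to y_*$.

**Corollary 9.** The first statement is immediate from Theorem 8(a). Either of the other two prices forces $K'\ge\sqrt{\ln n}$ for large $n$. In that range $\ln(1+K')\asymp\ln\ln n$, so $\Xi_n(K)^2\asymp\ln n\,\ln\ln n/K'$. Both equivalences follow. ∎
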